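\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem*{thms}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{On some provably slow cases of variational inference for topic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Awasthi and Risteski proved that thresholded variational inference for topic models, started from one seed document per topic, reaches error $\epsilon$ in $O(\log(1/\epsilon)+\log N)$ iterations, where $N$ is the vocabulary size. Their topic priors are exactly sparse idealizations of the Dirichlet prior. We show that this guarantee does not extend to the Dirichlet prior itself, and we determine what replaces it.

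For every Dirichlet prior and every topic-word matrix with anchor words, the unthresholded population updates have KL error $O(t^{-1/\theta})$ after $t$ iterations from sufficiently pure seeds. No positive initialization achieves a better exponent. For a symmetric prior with parameter $\alpha$ we have $\theta=\max\{\alpha,\min\{1,s\alpha\}\}$, where $s$ is the largest number of topics sharing a word that some topic lacks. The exponent depends neither on the weight of the anchor words nor on the dynamic range.

The thresholded updates are slow as well. We give corpora of polynomial size, whose topics satisfy all the assumptions that Awasthi and Risteski place on topics, on which both algorithms need superpolylogarithmically many iterations to halve a wrong entry. Finally, we characterize the nondegenerate priors for which the unthresholded updates converge geometrically near the ground truth.
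\end{abstract}

\section{Introduction}

Variational inference is a standard way to fit latent Dirichlet allocation \citep{bnj}. The first proof that it can recover a ground truth topic model is due to \citet{ar}. They study the updates for long documents and show that logarithmically many iterations suffice. One of their initializations, in which each topic starts as the word distribution of a seed document, is modeled on the LDA-c implementation.

Their theorems do not cover Dirichlet priors. They assume that each document involves a bounded number of topics, and they justify this by comparison with a Dirichlet draw, which has a few large coordinates and many tiny ones (their Appendix D). It is natural to expect that replacing the zeros by tiny numbers only complicates the proof.

We show that it changes the answer. A seed document gives its topic some words that do not belong there. The updates remove such a word by means of documents in which the topic is present and the word is rarer than predicted. Under an exactly sparse prior, a fixed fraction of the documents have this property. Under a Dirichlet prior, the fraction shrinks as a power of the current error, and so does the progress per iteration. We find the resulting exponent for all Dirichlet priors and all topics with anchor words.

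\section{Topic models}

There are $K\ge2$ topics and $N$ words. Row $i$ of the stochastic $K\times N$ matrix $\beta^*$ is the word distribution of topic $i$. A document draws a row vector $\gamma^*$ of topic proportions from a prior, and then draws its words independently from $f^*=\gamma^*\beta^*$. We write
$$S_j=\{i:\beta^*_{i,j}>0\},\qquad \sigma_j=\sum_{i\in S_j}\gamma^*_i,\qquad \pi_i=\E[\gamma^*_i].$$
Every $S_j$ is nonempty, and $\beta_{\min}$ is the smallest nonzero entry of $\beta^*$. A word is \emph{restricted} if $S_j\ne[K]$. Our only standing assumption on the topics is that of \citet{agm}: each topic $k$ has an \emph{anchor word} $a_k$, meaning that $S_{a_k}=\{k\}$.

The closest earlier result is Theorem 3 of \citet{ar}. Besides exact sparsity, it assumes nearly independent topics, a dominating topic in each document, some almost pure documents, almost disjoint supports, $o(K)$ topics per word, heavy anchors and a bounded dynamic range. \citet{llr} later allowed much more overlap between topics, but for a different algorithm with additive updates. \citet{gjm} found an instability of variational inference in a Gaussian version of the model at low signal-to-noise ratio. The obstruction studied here is present without any noise.

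Sublinear convergence is known in related settings. \citet{dwivedi} prove it for EM in over-specified Gaussian mixtures, and \citet{kunstner} obtain general rates for EM by viewing it as mirror descent. For entropic mirror descent with a Lipschitz gradient, \citet{azizian} show that a coordinate tending to the boundary does so geometrically if the gradient is nonzero there, and can take rate $1/t$ otherwise. Our rates include everything between these two, as well as slower ones. We know of no earlier determination of the rate of variational inference under a Dirichlet prior. Informally, our main result is the following.

\begin{thms}
Under a Dirichlet prior, seeded variational inference takes about $\epsilon^{-\theta}$ iterations to reach error $\epsilon$. The number $\theta>0$ is an explicit function of the prior and the zero pattern of $\beta^*$.
\end{thms}

\section{Variational updates in the long document limit}

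We use the updates derived in Section 4 of \citet{ar}, which are a form of the multiplicative updates of \citet{ls}. Let $\tilde f$ be the vector of word frequencies of a document, and let $\E$ denote the average over documents.
\begin{itemize}
\item \emph{E-step}: for each document, let $\gamma$ minimize $\KL(\tilde f\,\|\,\gamma\beta^t)$ over the simplex, and put $f=\gamma\beta^t$. Ties are broken in any measurable way.
\item \emph{M-step}: with the convention $0/0=0$ for $\tilde f_j/f_j$, set
$$\beta^{t+1}_{i,j}=\beta^t_{i,j}\,\frac{\E[w_i\,\tilde f_j/f_j]}{\E[w_i]}.$$
A row with $\E[w_i]=0$ is left unchanged.
\end{itemize}
We call the algorithm \emph{EM} when $w_i=\gamma_i$. We call it \emph{tEM} when $w_i=\gamma_i$ if $\gamma_i$ is the unique largest coordinate of $\gamma$, and $w_i=0$ otherwise. The latter is the algorithm KL-tEM of \citet{ar}.

In the \emph{population limit}, $\tilde f=f^*$ and $\E$ is the expectation over the prior. Sections \ref{s:dir} and \ref{s:gen} concern this limit. Section \ref{s:fin} treats finitely many documents of finite length.

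\section{Initializations}

A \emph{seeded initialization of purity $1-\eta$} takes, for each topic $i$, a document with $\gamma^*_i\ge1-\eta$, and sets $\beta^0_i$ equal to its vector $f^*$. An initialization is \emph{positive} if all its entries are. Seeds drawn from a Dirichlet model give a positive initialization almost surely.

We use two measures of error:
$$V_t=\sum_i\pi_i\,\KL(\beta^*_i\,\|\,\beta^t_i),\qquad q_t=\max_{\beta^*_{i,j}>0}\Big|\frac{\beta^t_{i,j}}{\beta^*_{i,j}}-1\Big|.$$
The second is the multiplicative accuracy studied by \citet{ar}. If $q_t\le1/2$, then $V_t\le-\log(1-q_t)\le2q_t$. So lower bounds on $V_t$ apply to $q_t$ too.

We call $\beta^t_{i,j}$ a \emph{wrong entry} if $\beta^*_{i,j}=0$. Because rows sum to one, the wrong entries of each row sum to at most $q_t$.

\section{Case study 1: Dirichlet priors, arbitrary topics with anchors}\label{s:dir}

The mechanism can be seen with two topics, two words, $\beta^*=I$ and a symmetric prior. Suppose both wrong entries equal $b<1/2$. Documents with $\gamma^*_2\in[b,1-b]$ are fitted perfectly, and the others are fitted by a single topic. One step of EM therefore replaces $b$ by
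$$b-2\,\E[(b-\gamma^*_2)_+].$$
If $\gamma^*_2$ has an atom at zero, $b$ decays geometrically. Under $\Dir(\alpha,\alpha)$ the decrement has order $b^{1+\alpha}$, so $b$ decays like $t^{-1/\alpha}$.

With more topics, words that are not anchors can be much slower, since a document helps only if all the topics containing the word are nearly absent at once. For the prior $\Dir(\alpha_1,\dots,\alpha_K)$, put $\alpha_0=\sum_k\alpha_k$ and $A_j=\sum_{k\in S_j}\alpha_k$, and define
\begin{equation}\label{e:theta}
\theta=\max\Big\{\max_{1\le k\le K}\alpha_k,\ \min\big\{1,\max_{j\text{ restricted}}A_j\big\}\Big\}.
\end{equation}

\begin{thm}\label{t:main}
Consider the population limit with a Dirichlet prior.
\begin{enumerate}
\item[(a)] There is a number $C$ such that, from any seeded initialization of purity at least $1-1/C$, EM satisfies $V_t\le(C/t)^{1/\theta}$ for all $t\ge1$. For bounded $\alpha_0$, $C$ is polynomial in $N$, $1/\beta_{\min}$ and $1/\min_k\alpha_k$.
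\item[(b)] From every positive initialization and for every $\delta>0$, EM satisfies $V_t\ge t^{-1/\theta-\delta}$ for infinitely many $t$.
\item[(c)] If $\theta<1$, there is $c>0$ such that, from every positive initialization, EM satisfies $V_t\ge c\,t^{-1/\theta}$ for all large $t$.
\item[(d)] From every positive initialization and for every $\delta>0$, tEM satisfies $q_t\ge t^{-1/\min\{\theta,1\}-\delta}$ for infinitely many $t$.
\end{enumerate}
\end{thm}

In the sparse regime $\theta<1$, seeded EM thus has error exactly $\Theta(t^{-1/\theta})$. Part (a) allows overlapping topics, common words, and anchors of inverse polynomial weight. For a symmetric prior, with $s=\max\{|S_j|:j\text{ restricted}\}$, there are three regimes.
\begin{center}
\begin{tabular}{l|ccc}
Dirichlet parameter & $\alpha<1/s$ & $1/s\le\alpha\le1$ & $\alpha>1$\\ \hline
Rate of EM & $t^{-1/(s\alpha)}$ & $t^{-1}$ & $t^{-1/\alpha}$
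\end{tabular}
\end{center}

The proof, in Appendix \ref{a:dir}, follows the mean $\chi^2$ residual $X$ of the E-step. It has three steps.
\begin{itemize}
\item \emph{The residual controls the error}: a wrong entry of size $x$ on word $j$ is exposed by a fraction of order $x^{A_j}$ of the documents. Together with the anchors, this gives $V^{1+\theta}\le CX$.
\item \emph{Each iteration pays for the residual}: $V$ drops by at least $X/8$. The difficulty is that $X$ can be much smaller than the square of the error. We deal with this by changing basis within the row space of $\beta^t$.
\item \emph{Fast convergence defeats itself}: if $V$ decayed faster than claimed, the relative changes of some wrong entry would be summable. That entry could then not tend to zero.
\end{itemize}
Using the KL divergence from the optimum as a potential is classical for convex EM problems \citep{ct,vsk}. Passing from an error bound to a rate is the usual \L ojasiewicz argument \citep[see][]{ab}. The combination of Pinsker's inequality with anchor words in Lemma \ref{l:estep}(b) comes from \citet{ar}.

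\section{Case study 2: Almost disjoint topics, finite corpus}\label{s:fin}

The lower bounds in Theorem \ref{t:main} are asymptotic in $t$. We now show that the slowdown already occurs at inverse polynomial accuracy, on a corpus of polynomial size. Let $s\ge2$ divide $K$, and consider the following \emph{block model}.
\begin{itemize}
\item \emph{Topics}: the topics are split into blocks of size $s$. Each block has one \emph{block word}, which has probability $1/K$ in each topic of the block and zero elsewhere. Each topic puts its remaining mass on its anchor word.
\item \emph{Prior}: $\Dir(1/K,\dots,1/K)$.
\end{itemize}
Here $N\le2K$ and $\theta=s/K$. If $s=o(K)$, the topics meet every condition that \citet{ar} place on the topic-word matrix. The overlaps are at most $1/K$, the anchor weight is $1-1/K$, and the dynamic range is $1$.

\begin{thm}\label{t:fin}
There are absolute constants $\kappa,c>0$ with the following property. Let $\theta=s/K\le1/200$ and $0<\eta\le K^{-\kappa}$. Draw $D\ge K^3/\eta$ documents from the block model, each with at least $\eta^{-2}\log(DK)$ words. With probability $1-o(1)$ as $K\to\infty$, for every initialization that is entrywise within $\eta$ of $\beta^*$, both EM and tEM satisfy
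$$\beta^t_{i,j}\ge\tfrac12\beta^0_{i,j}\qquad\text{for all block words $j$, all $i\notin S_j$, and all } t\le c\,(K^\kappa\eta)^{-\theta}.$$
\end{thm}

For example, take seeds of purity $1-\eta$ with $\eta=K^{-2\kappa}$, and let one seed put proportion $\eta$ on a topic from another block. This creates a wrong entry $\eta/K$, so $q_t\ge\eta/(2K)$ for $N^{\Omega(s/K)}$ iterations. That is superpolylogarithmic once $s/K\gg\log\log K/\log K$, which is compatible with $s=o(K)$. Under the priors of \citet{ar}, wrong entries instead decay geometrically.

The theorem survives, with other constants, if the prior is conditioned on $\max_i\gamma^*_i\ge C_l$ for a fixed $C_l\in[2/3,1)$. So giving every document a dominating topic does not help. The proof is in Appendix \ref{a:fin}.

\section{On general priors}\label{s:gen}

We can identify exactly how much sparsity a geometric rate requires. Call an algorithm \emph{locally geometric} if there are $C$ and $\zeta<1$ such that $V_t\le C\zeta^tV_0$ for all $t$ whenever $V_0$ is small enough. Consider the condition
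\begin{equation}\label{e:star}
\Pr[\gamma^*_i>0\text{ and }\sigma_j=0]>0\qquad\text{whenever }\beta^*_{i,j}=0.
\end{equation}
It says that if a topic lacks a word, then some documents contain the topic and give the word probability exactly zero. The assumptions of \citet{ar} imply it.

\begin{thm}\label{t:gen}
Consider the population limit with any prior whose second moment matrix is nonsingular.
\begin{enumerate}
\item[(a)] EM is locally geometric if and only if \eqref{e:star} holds.
\item[(b)] If \eqref{e:star} fails and each topic is the unique largest one with positive probability, then tEM is not locally geometric.
\item[(c)] Whether or not \eqref{e:star} holds, EM converges geometrically if $V_0$ is small enough and $\beta^0$ has the same support as $\beta^*$.
\end{enumerate}
\end{thm}

\citet{ar} obtain the same iteration bound for support initialization and for seeded initialization. Theorems \ref{t:main} and \ref{t:gen}(c) show that under a Dirichlet prior, near the ground truth, the two are exponentially far apart.

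\section{Discussion and open problems}

Our lower bounds concern the heuristic and not the learning problem. In the population limit, once the error is small, one can set all entries below $\beta_{\min}/2$ to zero and renormalize. Theorem \ref{t:gen}(c) then applies. Thresholding the topics therefore restores a geometric rate, whereas thresholding the documents does not.

The slowdown matters when $\theta\log(1/\epsilon)$ is large. For parameters of order $K^{-c}$ with $c>1$, which \citet{ar} use as motivation, Theorem \ref{t:main} applies, but that product is large only for superpolynomially small $\epsilon$. Theorem \ref{t:fin} shows that for $c=1$ the effect appears at inverse polynomial accuracy.

Three questions remain. Our upper bound needs seeds of inverse polynomial impurity, and we do not know when constant impurity suffices. We prove no upper bound for tEM under a Dirichlet prior. Finally, like \citet{ar}, we use the E-step without its prior term. It would be interesting to know how short the documents must be for that term to change the rate.

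\appendix
\bigskip
\begin{center}{\bf\Large Supplementary material}\end{center}

\section{Notation throughout supplementary material}

When analyzing one iteration we drop the index $t$ and mark the next iterate by a superscript $+$. Put
$$r_j=\frac{\tilde f_j}{f_j}-1,\qquad \chi^2=\sum_jf_jr_j^2,\qquad X=\E[\chi^2],\qquad \lambda_k=-\ip{\beta_k}{r}.$$
The KKT conditions of the E-step are
\begin{equation}\label{e:kkt}
0\le\lambda_k\le1,\qquad\gamma_k\lambda_k=0.
\end{equation}
In particular, $\beta_{k,j}\tilde f_j\le f_j$ for all $k,j$. The M-step is $\beta^+_{i,j}=m_{i,j}\beta_{i,j}$, where $m_{i,j}=1+\E[w_ir_j]/\E[w_i]$. It preserves row sums by \eqref{e:kkt}. In the population limit of a Dirichlet prior it also preserves positivity, since $f^*>0$ almost surely.

We write $\gamma(S)=\sum_{k\in S}\gamma_k$. The wrong entries are measured by
$$c_j=\sum_{i\notin S_j}\beta_{i,j},\qquad b_k=c_{a_k},\qquad b=\sum_kb_k,\qquad\ell=\sum_jc_j.$$
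Every entry of $\beta-\beta^*$ has absolute value at most $q$. With $g(u)=u-1-\log u$, we have
\begin{equation}\label{e:V}
V=\sum_{j}\sum_{i\notin S_j}\pi_i\beta_{i,j}+\sum_j\sum_{i\in S_j}\pi_i\beta^*_{i,j}\,g(\beta_{i,j}/\beta^*_{i,j}).
\end{equation}

The letters $C$ and $C'$ denote positive quantities that depend only on the model and may change from line to line. For Dirichlet priors with bounded $\alpha_0$, $C$ is always polynomial in $N$, $1/\beta_{\min}$ and $1/\min_k\alpha_k$. We make no such claim about $C'$. \emph{Small} means at most $1/C$ for a large enough $C$.

For $|u-1|\le1/2$ we have $(u-1)^2/3\le g(u)\le(u-1)^2$, and elsewhere $g\ge1/12$. Hence $V$ is small if and only if $q$ is, and in that case
\begin{equation}\label{e:Vq}
(\ell+q^2)/C\le V\le\ell+q^2.
\end{equation}

\section{Case study 1: Dirichlet priors, arbitrary topics with anchors}\label{a:dir}

Throughout this appendix $\tilde f=f^*$. Lemmas \ref{l:estep}, \ref{l:basis} and \ref{l:descent} hold for every prior with a nonsingular second moment matrix. For a Dirichlet prior this matrix dominates $\mathrm{diag}(\alpha)/(\alpha_0(\alpha_0+1))$, so its eigenvalues are at least $1/C$.

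\subsection{Estimates on the E-step}

\begin{lem}\label{l:estep}
If $q$ is small, every document satisfies the following.
\begin{enumerate}
\item[(a)] $|r_j|\le C$ and $\gamma(S_j)+\sigma_j\le Cf_j$ for all $j$.
\item[(b)] $\|f^*-f\|_1+\|\gamma^*-\gamma\|_1+\chi^2\le C\sqrt q$.
\item[(c)] $\|f^*-f\|_1\le C'q$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $k\in S_j$ we have $\beta_{k,j}\ge\beta_{\min}/2$. This gives $\gamma(S_j)\le Cf_j$ and, by \eqref{e:kkt}, $f^*_j\le Cf_j$. Also $\sigma_j\le f^*_j/\beta_{\min}$.

(b) Since $\gamma^*\beta\ge(1-q)f^*$, the optimality of $\gamma$ gives $\KL(f^*\|f)\le2q$. By Pinsker's inequality, $\|f^*-f\|_1\le2\sqrt q$. Looking at the word $a_k$, we get $\beta^*_{k,a_k}|\gamma^*_k-\gamma_k|\le|f^*_{a_k}-f_{a_k}|+q$. Finally, $\chi^2=\sum_j|r_j||f^*_j-f_j|$.

(c) Let $v=\gamma^*-\gamma$ and $I=\{k:\gamma_k>q\}$. We always have $f_{a_k}\le\gamma_k+q$. So (a) gives $|v_k|\le Cq$ for $k\notin I$, and
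$$f^*-f=\sum_{l\in I}v_l\beta_l+z\qquad\text{with }\|z\|_1\le Cq.$$
For $k\in I$, substitute this into $\gamma_k\ip{\beta_k}{r}=0$. As $\gamma_k\beta_{k,j}\le f_j$, we obtain $\|Mv_I\|_\infty\le Cq$, where
$$M_{k,l}=\gamma_k\sum_{j:f_j>0}\frac{\beta_{k,j}\beta_{l,j}}{f_j}\in[0,1]\qquad(k,l\in I).$$
The sum over $j$ is a sum of positive semidefinite matrices. Keeping only the anchors of the topics in $I$ can only decrease its determinant. Hence, with $P=(\beta_{k,a_l})_{k,l\in I}$,
$$\det M\ge(\det P)^2\prod_{k\in I}\frac{\gamma_k}{f_{a_k}}\ge(\beta_{\min}^2/8)^K.$$
Here we used that $P$ is entrywise within $q$ of a diagonal matrix with entries at least $\beta_{\min}$. Cramer's rule now gives $\|v_I\|_1\le C'q$.
\end{proof}

\subsection{A change of basis}

Define the $K\times K$ matrix $G$ and the $K\times N$ matrix $Z$ by
$$G_{i,k}=\beta_{i,a_k}/\beta^*_{k,a_k},\qquad Z=\beta^*-G^{-1}\beta.$$
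If $q$ is small, both $G$ and $G^{-1}$ are entrywise within $Cq$ of the identity. The matrix $G^{-1}\beta$ has the row space of $\beta$ and agrees with $\beta^*$ on the words $a_k$. So $Z$ is the part of the error that remixing the topics cannot remove. By definition,
\begin{equation}\label{e:split}
\ip{\beta^*_i}{r}=\sum_jZ_{i,j}r_j-\sum_k(G^{-1})_{i,k}\lambda_k.
\end{equation}

\begin{lem}\label{l:basis}
If $q$ is small, then:
\begin{enumerate}
\item[(a)] $|(G^{-1})_{i,k}|\le Cb_k$ for $i\ne k$;
\item[(b)] $|Z_{i,j}|\le C(c_j+\sum_{k\in S_j}b_k)$ for $i\notin S_j$;
\item[(c)] $|Z_{i,j}|\le C\sqrt X$ for all $i,j$;
\item[(d)] $q\le C(b+\sqrt X)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $(G^{-1})_{i,k}G_{k,k}=-\sum_{l\ne k}(G^{-1})_{i,l}G_{l,k}$, and $G_{l,k}\le Cb_k$ for $l\neq k$.

(b) Here $Z_{i,j}=-\sum_k(G^{-1})_{i,k}\beta_{k,j}$. Use $\beta_{k,j}\le c_j$ for $k\notin S_j$, and (a) for $k\in S_j$.

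(c) Write $f^*-f=\gamma^*Z+(\gamma^*-\gamma G)G^{-1}\beta$. Coordinate $k$ of $\gamma^*-\gamma G$ equals $(f^*_{a_k}-f_{a_k})/\beta^*_{k,a_k}$, and $|f^*_j-f_j|\le\chi$ for all $j$. Thus $\E[(\gamma^*Z)_j^2]\le CX$. Now use the lower bound on the second moment matrix.

(d) We have $\beta=G\beta^*-GZ$. Summing over the words shows that each row sum of $G$ is within $C\sqrt X$ of $1$. The off-diagonal entries of $G$ are at most $Cb$. So all entries of $G-I$, and hence of $\beta-\beta^*$, are at most $C(b+\sqrt X)$ in absolute value.
\end{proof}

\subsection{Progress in one iteration}

The terms in \eqref{e:split} that come from wrong entries are collected in
$$R=\sum_kb_k\,\E[\lambda_k]+\sum_j\sum_{i\notin S_j}|Z_{i,j}|\,\E|r_j|.$$

\begin{lem}\label{l:descent}
If $q$ is small, one step of EM satisfies $V-V^+\ge X/5-C\sqrt q\,R$.
\end{lem}
\begin{proof}
We have $V-V^+=\sum_{i,j}\pi_i\beta^*_{i,j}\log m_{i,j}$, where only pairs with $i\in S_j$ contribute. Let $\omega_i=\pi_i/\E[\gamma_i]$. Lemma \ref{l:estep} gives $|\omega_i-1|\le C\sqrt q$. For $i\in S_j$ it also gives $\gamma_i|r_j|\le C|f^*_j-f_j|\le C\sqrt q$, so $|m_{i,j}-1|\le1/4$. We may therefore apply
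\begin{equation}\label{e:log}
\log m\ge(m-1)-\tfrac23(m-1)^2\qquad(m\ge3/4).
\end{equation}

Consider first the quadratic term. By Cauchy--Schwarz, $(m_{i,j}-1)^2\le\E[\gamma_ir_j^2]/\E[\gamma_i]$. Since $\beta^*_{i,j}\le\beta_{i,j}/(1-q)$,
$$\frac23\sum_{i,j}\pi_i\beta^*_{i,j}(m_{i,j}-1)^2\le\frac23\cdot\frac{\max_i\omega_i}{1-q}\,X\le\frac34X.$$

For the linear term, note that $\sum_i\gamma^*_i\ip{\beta^*_i}{r}=\ip{f^*}{r}=\chi^2$, because $\ip{f}{r}=0$. With $u_i=\omega_i\gamma_i-\gamma^*_i$, this gives
$$\sum_{i,j}\pi_i\beta^*_{i,j}(m_{i,j}-1)=\sum_i\omega_i\E[\gamma_i\ip{\beta^*_i}{r}]=X+\sum_i\E[u_i\ip{\beta^*_i}{r}].$$
Every document has $|u_i|\le C\sqrt q$. Expand the last sum using \eqref{e:split}. There are three kinds of terms.
\begin{itemize}
\item The term $-u_i(G^{-1})_{i,i}\lambda_i$ equals $\gamma^*_i(G^{-1})_{i,i}\lambda_i$ by \eqref{e:kkt}, so it is nonnegative.
\item For $i\in S_j$ we also have $|u_i|\le Cf_j$, and hence $|u_i|\le Cq^{1/4}\sqrt{f_j}$. By Lemma \ref{l:basis}(c), $\E|u_iZ_{i,j}r_j|\le Cq^{1/4}\sqrt X\,\E[\chi]\le Cq^{1/4}X$.
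\item The remaining terms involve $\lambda_k$ with $k\ne i$, or $Z_{i,j}$ with $i\notin S_j$. By Lemma \ref{l:basis}(a), their absolute values have total expectation at most $C\sqrt q\,R$.
\end{itemize}
Altogether, $V-V^+\ge X/4-Cq^{1/4}X-C\sqrt q\,R$, which proves the claim.
\end{proof}

\subsection{Estimates on the Dirichlet prior}

From here to the end of Appendix \ref{a:dir} the prior is Dirichlet. For a restricted word $j$, put $\theta_j=\min\{1,A_j\}$. Anchors are restricted, so $\max_j\theta_j=\min\{\theta,1\}$.

\begin{lem}\label{l:prior}
Let $j$ be restricted.
\begin{enumerate}
\item[(a)] For all $x>0$ and all $i$, $\E[\gamma^*_i\mathbf 1\{\sigma_j\le x\}]\le\pi_i2^{\alpha_0}x^{A_j}$. Hence $\Pr[\sigma_j\le x]\le2^{\alpha_0}x^{A_j}$.
\item[(b)] For $0<x\le1/2$ and $i\notin S_j$, $\Pr[\sigma_j\le x,\ \gamma^*_i\ge1/4]\ge\pi_i4^{-\alpha_0}x^{A_j}$.
\item[(c)] For $0<x\le1$ and $0<\tau\le\theta_j$, $\E\min\{1,x/\sigma_j\}\le Cx^\tau\min\{\frac1{1-\tau},1+\log\frac1x\}$.
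\end{enumerate}
\end{lem}
\begin{proof}
For $A,B>0$, the coefficient $\binom{A+B}{A}=\frac{\Gamma(A+B+1)}{\Gamma(A+1)\Gamma(B+1)}$ lies in $[1,2^{A+B}]$, by the log-convexity of $\Gamma$ and the duplication formula. Integrating the beta densities therefore gives
\begin{equation}\label{e:beta}
\Pr[\Be(A,B+1)\le x]\le2^{A+B}x^A,\qquad\Pr[\Be(A,B)\le x]\ge\frac{2^{-B}B}{A+B}\,x^A,
\end{equation}
the second for $x\le1/2$. Now take $A=A_j$ and $B=\alpha_0-A_j$.

(a) Weighting the prior by $\gamma^*_i/\pi_i$ increases $\alpha_i$ by one. The law of $\sigma_j$ becomes $\Be(A,B+1)$ or the stochastically larger $\Be(A+1,B)$.

(b) The variable $\sigma_j\sim\Be(A,B)$ is independent of $Y=1-\gamma^*_i/(1-\sigma_j)$. The law of $Y$ is $\Be(B-\alpha_i,\alpha_i)$, or $Y=0$ if $B=\alpha_i$. Apply \eqref{e:beta} to the events $\sigma_j\le x$ and $Y\le1/2$.

(c) The expectation is $\int_0^1\Pr[\sigma_j<x/u]\,du\le x+2^{\alpha_0}\int_x^1(x/u)^\tau du$.
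\end{proof}

\subsection{The upper bound}

\begin{lem}\label{l:dir}
Let $q>0$ be small and let $j$ be restricted. Then $0<X\le1$, and:
\begin{enumerate}
\item[(a)] $c_j^{1+A_j}\le CX$;
\item[(b)] $V^{1+\theta}\le CX$, and $q^2\le CX$ if $\theta\le1$;
\item[(c)] $\E|r_j|\le CX^{\tau/(1+\tau)}\min\{\frac1{1-\tau},1+\log\frac1X\}$ for $0<\tau\le\theta_j$;
\item[(d)] $\E[\lambda_k]\le Cb_k^{\alpha_k}$ and $R\le CX(1+\log\frac1X)$;
\item[(e)] one step of EM satisfies $V-V^+\ge X/8$.
\end{enumerate}
\end{lem}
\begin{proof}
Lemma \ref{l:estep}(b) gives $X\le1$.

(a) Choose $i\notin S_j$ with $\beta_{i,j}\ge c_j/K$. Consider the documents with $\sigma_j\le c_j/(16K)$ and $\gamma^*_i\ge1/4$. They have $\gamma_i\ge1/8$, so $f_j\ge c_j/(8K)\ge2f^*_j$ and $f_jr_j^2\ge c_j/(32K)$. By Lemma \ref{l:prior}(b), their probability is at least $c_j^{A_j}/C$.

(b) Apply (a) to the anchors and use Lemma \ref{l:basis}(d). This gives
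\begin{equation}\label{e:qX}
q\le CX^{1/(1+\max\{\theta,1\})},
\end{equation}
and in particular $X>0$. If $\theta\ge1$, we conclude using $V\le2q$. If $\theta<1$, every restricted word has $A_j\le\theta$, and we conclude using (a) and \eqref{e:Vq}.

(c) For $x>0$ we have both $|r_j|\le f_jr_j^2/x+x/f_j$ and $|r_j|\le C$. By Lemma \ref{l:estep}(a), $|r_j|\le\chi^2/x+C\min\{1,x/\sigma_j\}$. Take $x=X^{1/(1+\tau)}$ and apply Lemma \ref{l:prior}(c).

(d) If $\lambda_k>0$, then $\gamma_k=0$, so $\gamma^*_k\le Cf_{a_k}\le Cb_k$. Lemma \ref{l:prior}(a) gives $\E[\lambda_k]\le Cb_k^{\alpha_k}$, and then (a) gives $b_k\E[\lambda_k]\le CX$.

Next let $i\notin S_j$. Since $\alpha_k\le A_j$ for $k\in S_j$, part (a) and Lemma \ref{l:basis}(b) give $|Z_{i,j}|\le CX^{1/(1+A_j)}$. Together with Lemma \ref{l:basis}(c), this yields $|Z_{i,j}|\le CX^{1/(1+\theta_j)}$. Multiply by the bound in (c) with $\tau=\theta_j$.

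(e) By \eqref{e:qX}, $1+\log(1/X)\le Cq^{-1/4}$. So Lemma \ref{l:descent} and (d) give $V-V^+\ge X/5-Cq^{1/4}X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Seeds of purity $1-\eta$ have $q_0\le\eta/\beta_{\min}$, so $V_0$ is small. Whenever $V$ is small, Lemma \ref{l:dir} gives $V^+\le V-V^{1+\theta}/C$. Thus $V$ stays small. Unless it reaches the fixed point $\beta^*$, the run satisfies $V_{t+1}^{-\theta}\ge V_t^{-\theta}+\theta/C$. As $1/\theta\le C$, summing over $t$ proves the claim.
\end{proof}

\subsection{The lower bounds}

The next lemma is a restatement of Theorem \ref{t:main}(b).

\begin{lem}\label{l:nofast}
If $0<\theta'<\theta$, no run of EM from a positive initialization has $V_t=O(t^{-1/\theta'})$.
\end{lem}
\begin{proof}
Suppose there is such a run, and consider only large $t$. By Lemma \ref{l:dir}(e), $\sum_{u\ge t}X_u\le8V_t$. For $0<p\le1$, H\"older's inequality gives $\sum_{t\le u<2t}X_u^p\le t^{1-p}(8V_t)^p$. Summing over dyadic intervals, we get
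\begin{equation}\label{e:sum}
\sum_tX_t^p<\infty\qquad\text{for all }p>\frac{\theta'}{1+\theta'}.
\end{equation}

\emph{Case $\theta\le1$.} Choose a restricted $j$ with $\theta_j=\theta$, a topic $i\notin S_j$, and $\tau\in(\theta',\theta)$. By Lemma \ref{l:dir}(c), $|m_{i,j}-1|\le C'X^{\tau/(1+\tau)}$, which is summable by \eqref{e:sum}. So the positive sequence $\beta^t_{i,j}$ has a positive limit. This contradicts $V_t\to0$.

\emph{Case $\theta>1$.} Choose $k$ with $\alpha_k=\theta$ and a topic $i\ne k$. Let
$$\Phi=\sum_j\beta^*_{k,j}\log\beta_{i,j}.$$
Since $\beta^t_{i,a_k}\to0$, we have $\Phi_t\to-\infty$.

If $k\in S_j$, Lemma \ref{l:estep}(a) gives $|r_j|\le C\chi/\sqrt{\gamma^*_k}$. As $\alpha_k>1$, $\E[1/\gamma^*_k]$ is finite. So for these words $\E|r_j|$ and $|m_{i,j}-1|$ are at most $C'\sqrt X$. Using \eqref{e:log}, and then \eqref{e:split} with Lemma \ref{l:basis}(a,c), we obtain
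$$\Phi^+-\Phi\ge\frac{\E[\gamma_i\ip{\beta^*_k}{r}]}{\E[\gamma_i]}-C'X\ge-C'\big(X+R+\E[\lambda_k]\big).$$
By Lemma \ref{l:dir}(d) and \eqref{e:sum}, $X+R$ is summable. So is $\E[\lambda_k]\le CV^\theta=O(t^{-\theta/\theta'})$. Thus $\Phi_t$ is bounded below, a contradiction.
\end{proof}

To get a bound at every large time, we show that the slowest words eventually carry more than half of the error.

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
If $V_t$ is never small, there is nothing to prove. Otherwise $V_t\to0$, by the proof of part (a). Let $J$ be the set of restricted words with $A_j=\theta$. Choose $\theta'\in(0,\theta)$ such that all other restricted words have $A_j\le\theta'$. Put
$$Y=\sum_{j\in J}\sum_{i\notin S_j}\pi_i\beta_{i,j},\qquad U=V-Y,\qquad W=Y-U=2Y-V.$$
By \eqref{e:V}, $0\le U\le q^2+\sum_{j\notin J}c_j$. So Lemma \ref{l:dir}(a,b) gives $U^{1+\theta'}\le CX$. By Lemma \ref{l:dir}(c) with $\tau=\theta$ and Young's inequality,
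$$|Y^+-Y|\le C'YX^{\theta/(1+\theta)}\le X/32+C'Y^{1+\theta}.$$
Combining this with Lemma \ref{l:dir}(e), we get
$$W^+-W\ge X/16-C'Y^{1+\theta}\ge U^{1+\theta'}/C-C'Y^{1+\theta}.$$
If $U\ge Y/2$, the right side is nonnegative for large $t$, because $\theta'<\theta$ and $Y\to0$. If $U<Y/2$, then $Y\le2W$. In both cases, for large $t$,
\begin{equation}\label{e:W}
W^+\ge W-C'\max\{W,0\}^{1+\theta}.
\end{equation}

Suppose that $W_t\le0$ for all large $t$. Then $V\le2U$, so $V^+\le V-V^{1+\theta'}/C$ and $V_t=O(t^{-1/\theta'})$. This contradicts Lemma \ref{l:nofast}.

Hence $W_{t_0}>0$ for arbitrarily large $t_0$. Since $W_t\to0$, \eqref{e:W} shows that after such a time $W_t$ stays positive and $W_{t+1}^{-\theta}\le W_t^{-\theta}+2C'$. Therefore $V_t\ge W_t\ge(3C't)^{-1/\theta}$ for all large $t$.
\end{proof}

\subsection{Thresholded updates}

\begin{proof}[Proof of Theorem \ref{t:main}(d)]
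If the claim fails, then $q_t=O(t^{-1/\theta'})$ for some $0<\theta'<\min\{\theta,1\}$. Choose a restricted $j$ with $\theta_j=\min\{\theta,1\}$, a topic $i\notin S_j$, and $\tau\in(\theta',\theta_j)$.

For large $t$, every document with $\gamma^*_i\ge2/3$ has $w_i>1/2$. So $\E[w_i]\ge1/C'$. By Lemma \ref{l:estep}(a,c), $|r_j|\le C'\min\{1,q/\sigma_j\}$. Lemma \ref{l:prior}(c) now gives $|m_{i,j}-1|\le C'q^\tau$, which is summable. Hence $\beta^t_{i,j}$ has a positive limit. This contradicts $\beta^t_{i,j}\le q_t\to0$.
\end{proof}

\section{Case study 2: Almost disjoint topics, finite corpus}\label{a:fin}

We prove Theorem \ref{t:fin}. Assume that $K$ is large, and put $\mu=1/K$ and $x=K^\kappa\eta\le1$. In this appendix $\E$ and $\Pr$ refer to the corpus, and $\E_i[\,\cdot\,]=\E[w_i\,\cdot\,]/\E[w_i]$. The letter $j$ denotes a block word unless we say otherwise.

\subsection{Estimates on the corpus}

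By Hoeffding's inequality, with probability $1-o(1)$ every document has $\|\tilde f-f^*\|_\infty\le\eta$. We also claim that, with probability $1-o(1)$, for all $i$, $j$ and $k\in S_j$,
\begin{equation}\label{e:corpus}
\Pr[\gamma^*_i\ge\tfrac23]\ge\frac1{4K},\qquad
\E\Big[\frac{\gamma^*_k(\sigma_j-\gamma^*_k)}{\sigma_j}\Big]\le\frac{2\theta}K,\qquad
\E\big[\gamma^*_i\min\{1,x/\sigma_j\}\big]\le\frac{8x^\theta}K.
\end{equation}
Under the prior, the first quantity is at least $1/(3K)$ by \eqref{e:beta}. The second equals $\mu(\theta-\mu)/(1+\theta)\le\theta/K$, because $\gamma^*_k/\sigma_j\sim\Be(\mu,\theta-\mu)$ is independent of $\sigma_j$. The third is at most $2\mu\int_0^1(x/u)^\theta du\le4x^\theta/K$ by Lemma \ref{l:prior}(a). All three are averages of independent $[0,1]$ variables. As $D\ge K^3/\eta$, Chernoff's bound gives failure probability $\exp(-\Omega(K))$ for each of these $O(K^2)$ inequalities.

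These are the only properties of the prior that we use. For fixed $C_l\in[2/3,1)$, the event $\max_i\gamma^*_i\ge C_l$ has probability at least $(1-C_l)/2$ by \eqref{e:beta}. Conditioning on it preserves the first inequality, by symmetry, and changes the other two by constant factors. This justifies the remark after Theorem \ref{t:fin}.

\subsection{The invariants}

For $k\in S_j$ write $\beta_{k,j}=\mu(1+y_k)$, and let $\rho=\max_k|y_k|$. Put $h=704x^\theta$. We prove by induction on $t\le1/(2h)$ that:
\begin{enumerate}
\item[(i)] every wrong entry on an anchor is at most $(1+h)^t\eta$, and so at most $2\eta$;
\item[(ii)] every wrong entry on a block word satisfies $\beta^t_{i,j}+K\eta\le(1+h)^t(K+1)\eta$, and so $\beta^t_{i,j}\le2K\eta$;
\item[(iii)] $\rho\le K^{\kappa_1}\eta$;
\item[(iv)] every wrong entry on a block word satisfies $\beta^t_{i,j}\ge(1-h)^t\beta^0_{i,j}$.
\end{enumerate}
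Invariant (iv) gives the theorem with $c=1/1408$.

The absolute constants are chosen in order: first $\kappa_1\ge1$, and then $\kappa$ large in terms of $\kappa_1$. We write $\tO(\eta)$ for a quantity of absolute value at most $K^{O(1)}\eta$, with an exponent that depends on neither of them.

The invariants hold at $t=0$. Assume that they hold at time $t$. Then $\ell=\tO(\eta)$, $\rho\le1/2$ and $\beta_{k,a_k}\ge1/2$.

\subsection{The E-step}

For any word $j$, anchor or not, let $f^\circ_j=\sum_{k\in S_j}\gamma_k\beta_{k,j}=f_j+\tO(\eta)$. By \eqref{e:kkt}, $\tilde f_j/f_j\le2K$. Hence
\begin{equation}\label{e:circ}
f^\circ_j\,\tilde f_j/f_j=f^*_j+\tO(\eta).
\end{equation}
Now let $j$ be the block word of topic $k$. Applying \eqref{e:circ} to $a_k$, we can write the condition $\gamma_k\lambda_k=0$ as
\begin{equation}\label{e:gk}
\gamma_k=(1-\mu)\gamma^*_k+\gamma_k\beta_{k,j}\tilde f_j/f_j+\tO(\eta).
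\end{equation}
Summing over the block and applying \eqref{e:circ} to $j$ gives
\begin{equation}\label{e:block}
\gamma(S_j)=\sigma_j+\tO(\eta).
\end{equation}
It follows that $|f_j-\tilde f_j|\le\rho+\tO(\eta)$. Since $\gamma_k\beta_{k,j}\le f_j$, the middle term of \eqref{e:gk} is $\mu\gamma_k+O(\rho)+\tO(\eta)$. Thus $|\gamma_k-\gamma^*_k|\le O(\rho)+\tO(\eta)$. For large enough $\kappa$, we conclude that
\begin{equation}\label{e:small}
\eta,\quad\ell,\quad|f_j-\tilde f_j|,\quad|\gamma_k-\gamma^*_k|\quad\text{are all at most }x/K^4.
\end{equation}

For both algorithms $w_i\le\gamma_i$, and $w_i>1/2$ when $\gamma^*_i\ge2/3$. The function $uv/(u+v)$ is $1$-Lipschitz in each nonnegative variable. So \eqref{e:corpus} and \eqref{e:small} give
\begin{equation}\label{e:weights}
\E[w_i]\ge\frac1{8K},\qquad\E_k\Big[\frac{\gamma(S_j\setminus\{k\})}{\gamma(S_j)}\Big]\le24\theta,\qquad\E_i\min\{1,x/\sigma_j\}\le65x^\theta.
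\end{equation}

\subsection{The correct entries stay accurate}

Let $k\in S_j$. In a document with $w_k>0$, put $\bar y=\sum_{l\in S_j}\gamma_ly_l/\gamma(S_j)$, so that $f^\circ_j=\mu\gamma(S_j)(1+\bar y)$. By \eqref{e:circ}, \eqref{e:block} and $w_k\beta_{k,j}\le f^\circ_j$,
$$w_k\beta_{k,j}\frac{\tilde f_j}{f_j}=\frac{w_k\beta_{k,j}}{f^\circ_j}\big(\mu\gamma(S_j)+\tO(\eta)\big)=\frac{w_k\beta_{k,j}}{1+\bar y}+\tO(\eta).$$
Therefore $y^+_k=\E_k[(y_k-\bar y)/(1+\bar y)]+\tO(\eta)$. Also $|y_k-\bar y|\le2\rho\,\gamma(S_j\setminus\{k\})/\gamma(S_j)$. By \eqref{e:weights},
$$\rho^+\le96\,\theta\rho+\tO(\eta)\le\rho/2+\tO(\eta).$$
This preserves (iii) if $\kappa_1$ is large enough.

\subsection{The wrong entries barely move}

If $\sigma_j\ge x$, then \eqref{e:small} gives $f_j\ge\sigma_j/(2K)$ and $|r_j|\le x/\sigma_j$. In every document $r_j\ge-1$. Hence $r_j\ge-\min\{1,x/\sigma_j\}$, and \eqref{e:weights} gives $m_{i,j}\ge1-65x^\theta$. This preserves (iv).

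For the anchor of a topic $k\in S_j$, the inequality $\ip{\beta_k}{r}\le0$ gives
$$\beta_{k,a_k}r_{a_k}\le\beta_{k,j}\min\{1,x/\sigma_j\}+\ell.$$
So $m_{i,a_k}\le1+65x^\theta+2\ell\le1+h$. This preserves (i).

It remains to limit the growth of the wrong entries on block words. By \eqref{e:kkt} and (i), $\tilde f_{a_k}\le2f_{a_k}\le2\gamma_k+4\eta$. Thus $\gamma^*_k\le4\gamma_k+10\eta$, and summing over the block gives
$$\tilde f_j\le\mu\sigma_j+\eta\le4\mu\gamma(S_j)+11\eta\le8f_j+11\eta.$$
It follows that $w_i\beta_{i,j}r_j\le8w_i\beta_{i,j}+11\eta$. We use this bound when $\sigma_j<x$, and the bound $r_j\le x/\sigma_j$ otherwise. Summing the last inequality of \eqref{e:corpus} over $i$ shows that $\Pr[\sigma_j<x]\le8x^\theta$. Hence
$$\beta^+_{i,j}-\beta_{i,j}\le8\cdot65x^\theta\beta_{i,j}+8K\cdot11\eta\cdot8x^\theta\le h(\beta_{i,j}+K\eta).$$
This preserves (ii) and completes the proof of Theorem \ref{t:fin}. \qed

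\section{On general priors}

We prove Theorem \ref{t:gen}. Constants may now depend arbitrarily on the prior.

\subsection{Geometric convergence}

Suppose that $q$ is small and $\ell\le CX$. By Lemmas \ref{l:estep}(a) and \ref{l:basis}(b), $R\le C\ell\le CX$. So Lemma \ref{l:descent} gives $V-V^+\ge X/8$. By Lemma \ref{l:basis}(d) and \eqref{e:Vq}, $V\le CX$. Hence $V^+\le(1-1/C)V$.

If $\beta^0$ has the correct support, then $\ell=0$ at all times. This proves (c).

Now assume \eqref{e:star}. There is $\delta>0$ such that $\Pr[\gamma^*_i\ge\delta,\ \sigma_j=0]\ge\delta$ whenever $i\notin S_j$. For small $q$, these documents have $\gamma_i\ge\delta/2$ and $r_j=-1$. So $f_jr_j^2\ge\delta\beta_{i,j}/2$ in each of them. Thus $\ell\le CX$ whenever $q$ is small, and EM is locally geometric.

\subsection{Necessity of exact zeros}

Suppose that \eqref{e:star} fails for the pair $(i,j)$. By Lemma \ref{l:estep}(a,b),
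$$\E[w_i|r_j|]\le C\sqrt q+C\,\E\big[\gamma^*_i\min\{1,\sqrt q/\sigma_j\}\big].$$
Almost surely $\gamma^*_i=0$ or $\sigma_j>0$. By dominated convergence, the right side tends to zero with $q$. For small $q$, Lemma \ref{l:estep}(b) also shows that $\E[w_i]$ is bounded away from zero. For tEM this uses the hypothesis of (b). Hence $m_{i,j}\to1$ uniformly as $V\to0$.

Suppose the algorithm were locally geometric with ratio $\zeta$. Start it from seeds that contain every topic, so that $\beta^0$ is positive. If the seeds are pure enough, the whole run stays in the region where $m_{i,j}\ge(1+\zeta)/2$. Then
$$C\zeta^tV_0\ge V_t\ge\pi_i\beta^0_{i,j}\Big(\frac{1+\zeta}2\Big)^t$$
for all $t$, which is impossible. This completes the proofs of (a) and (b). \qed

\end{document}
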